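# Student Neurons Annihilate Each Other: Gradient Flow with the Squared Loss and Odd Activations

Claude

*Autonomous unpublished manuscript*

We analyze a student network with $n$ neurons that learns $k$ orthonormal teacher neurons in dimension $d$. Training is population spherical gradient flow on the squared loss from random initialization, with output weights fixed at $\pm1$. The activation has lowest Hermite degree $\rho\ge3$, and the widths may grow like a small power of $d$. For odd activations we prove that students cancel each other in pairs faster than they find teachers. The number of teachers learned saturates at $k^{\gamma+o(1)}$, where $\gamma=4^{-1/(\rho-2)}$, however much the student is over-parameterized within this range. For the cubic Hermite polynomial this is $k^{1/4+o(1)}$. We find the exact asymptotics, including the constant. The student then stays asymptotically no better than the zero function until time about $d^{\rho-2}$, the square of the usual search time, and we prove that the plateau ends on that time scale. Under the correlation loss, $2k\log k$ students learn every teacher within the usual search time. The same obstruction holds for even activations when half of the student's output weights are negative.

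## 1 Introduction

Two questions motivate this work. (1) What do the interactions between student neurons do to feature learning? Many analyses remove these interactions by using the correlation loss or a very small initialization, so they cannot tell us what is lost. (2) Does the parity of the activation matter? Analyses of the squared loss often assume an even activation, and it is tempting to view this as a technical convenience.

Ottlik raises both questions in a model with unit student vectors, fixed output weights and the squared loss. That work treats even Hermite activations, for which students repel each other. It leaves open the odd Hermite activations and the speed of training.

For odd activations, two students with negative overlap attract each other. They become antipodal, and their outputs cancel. We call this *annihilation*. It competes with learning, and it has an advantage: both members of a student pair move, whereas a teacher stands still. Which event happens first is decided by the extremes of many Gaussian overlaps. As a result, this factor of two in speed changes the *exponent* in the number of teachers learned.

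### 1.1 Related works

Teacher-student dynamics with fixed output weights go back to Saad and Solla (1995). Panigrahy et al. (2018) describe such dynamics as the motion of charges, and we borrow this language.

For a single neuron, the lowest Hermite degree $\rho$, called the information exponent, determines the length of the search phase [Ben Arous et al. (2021)]. For several teachers and the correlation loss, Şimşek et al. (2025) obtain the search time $d^{\rho/2-1}$ and show that on the order of $k\log k$ students find all $k$ teachers. They also observe informally that the squared loss seems to need less over-parameterization.

The closest rigorous results describe training by a greedy assignment of students to teachers.

- Ben Arous et al. (2024) introduce greedy maximum selection for tensor PCA with orthogonally constrained estimators.
- Ren et al. (2025) establish it for the squared loss with even activations, positive output weights, small initialization and $k\le d^{c}$. They use a deflation mechanism related to that of Ge et al. (2021).
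- Yarotsky et al. (2026) obtain a random bipartite greedy matching, and its limiting loss curve, for tensor gradient flow with vanishing initialization.

We take the idea of ordering pairs by their escape times from these works. Our matching also has edges between students, and those edges dominate. Zhou et al. (2026) treat interacting neurons at standard initialization, for even activations with low-degree components and positive output weights. Neurons cannot cancel in that setting.

### 1.2 Our model

Let $H_p$ be the normalized Hermite polynomials. The activation $\sigma=\sum_{p\ge\rho}\hat\sigma_pH_p$ is either odd or even, and

$$\rho\ge3,\qquad \hat\sigma_\rho\ne0,\qquad \sum_p\hat\sigma_p^2=1,\qquad \sum_pp^2\hat\sigma_p^2<\infty .$$

We fix orthonormal teachers $v_1,\dots,v_k\in\mathbb R^d$ and signs $s_i,s_j^*\in\{\pm1\}$. The students $w_1,\dots,w_n\in\mathbb S^{d-1}$ start independent and uniform. They follow the spherical gradient flow of

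$$L^{n,k}(W)=\frac12\mathop{\mathbb E}_{x\sim\mathcal N(0,I_d)}\Big[\Big(\sum_{i=1}^ns_i\sigma(w_i^\top x)-\sum_{j=1}^ks_j^*\sigma(v_j^\top x)\Big)^2\Big].$$

Ottlik's model is the case $\sigma=H_\rho$ with all signs positive. We write

$$q=\rho-2,\qquad \gamma=4^{-1/q},\qquad K=\sqrt\gamma\;k^{\gamma}\,(4\pi\log k)^{(1-\gamma)/2}.$$

**Standing regime.** We fix any $\varepsilon\in(0,1/4)$ and assume $n+k\le d^{c}$, where $c=c(\sigma,\varepsilon)>0$ is sufficiently small. "With high probability" means with probability tending to one as $d\to\infty$. The *plateau* is the time interval $[d^{q/2+\varepsilon},\,d^{q-\varepsilon}]$.

### 1.3 Contributions

Section 2 identifies a family of critical points indexed by matchings. Section 3 determines which of them the flow approaches (Theorem 3.1), how many teachers it learns (Theorem 3.2, our main result), and when it leaves (Theorem 3.3). Section 4 treats even activations. As $k\to\infty$, the results compare as follows.

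| Loss | Activation and output weights | Teachers learned on the plateau |
|---|---|---|
| Correlation | odd | all $k$, if $n\ge2k\log k$ |
| Squared | even, all signs positive | $\min(n,k)$ |
| Squared | odd, any signs | $\Theta(\min(n,K))$ |
| Squared | even, balanced student signs | $O(K)$ |

The appendices contain complete proofs of the theorems.

## 2 Critical point analysis

### 2.1 Derivative

We list all $n+k$ neurons as unit vectors $u_a$, with overlaps $G_{ab}=u_a^\top u_b$. Student $i$ has *charge* $\chi_a=s_i$ and *mobility* $m_a=1$. Teacher $j$ has charge $\chi_a=-s_j^*$ and mobility $m_a=0$.

Let $g(t)=\sum_p\hat\sigma_p^2t^p$ and $f=g'$. For unit vectors, $\mathbb E[H_p(u^\top x)H_{p'}(v^\top x)]=\mathbb 1_{p=p'}(u^\top v)^p$ [O'Donnell (2014), Chapter 11]. Hence $L^{n,k}=\frac12\sum_{a,b}\chi_a\chi_b\,g(G_{ab})$, and the flow is

$$\dot u_a=-m_a\chi_a\sum_{b\ne a}\chi_bF(u_a,u_b),\qquad F(u,v)=f(u^\top v)\big(v-(u^\top v)u\big).\tag{1}$$

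The function $g$ is $C^2$ on $[-1,1]$ and analytic in the interior. With $\kappa=\rho\hat\sigma_\rho^2$, we have $f(t)=\kappa t^{q+1}+O(t^{q+3})$, and $f(t)\ge\kappa t^{q+1}$ on $[0,1]$.

### 2.2 Cancellation critical points

Neurons $a$ and $b$ *cancel within $\delta$* if $\|u_b-\omega u_a\|\le\delta$ for a sign $\omega$ with $\chi_a\chi_b\omega^\rho=-1$. When $\delta=0$, their contributions to the residual sum to zero. A student that cancels a teacher has learned it. Two students that cancel each other have annihilated.

**Proposition 2.1 (Cancellation critical points).** *Suppose that some disjoint pairs of neurons cancel exactly, that $\ell$ neurons are unpaired, and that all other overlaps between distinct neurons vanish. Then $W$ is a critical point with loss $\ell/2$ and positive semidefinite Hessian.*

*Proof.* Near $W$, the loss equals $\ell/2+\sum_{\text{pairs}}(1-g(|G_{ab}|))$ plus terms of order at least three in the perturbation. The sum is nonnegative and vanishes at $W$. □

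### 2.3 Minima

**Proposition 2.2 (Global minimum).** *Let $\sigma$ be odd. The minimum loss is $(k-n)/2$ if $n\le k$, and it is zero if $n-k$ is nonnegative and even.*

*Proof.* We have $L^{n,k}=\frac12\sum_p\hat\sigma_p^2\|\sum_a\chi_au_a^{\otimes p}\|^2$. As a $d\times d^{p-1}$ matrix, the teacher's tensor has $k$ singular values equal to one, and the student's tensor has rank at most $n$. The Eckart–Young theorem gives $L^{n,k}\ge(k-n)/2$. To attain the stated values, let students cancel distinct teachers, and let any extra students cancel in pairs. □

## 3 Dynamics

### 3.1 The flow follows a greedy matching

An *edge* is a pair $e=\{a,b\}$ of neurons containing at least one student. Put $G_e=G_{ab}$ and $m_e=m_a+m_b\in\{1,2\}$. If the two neurons were alone, their overlap would obey

$$\dot G_e=-m_e\chi_a\chi_bf(G_e)(1-G_e^2).$$

We call $e$ *attractive* if $\chi_a\chi_bG_e(0)^\rho<0$, and *repulsive* otherwise. Its *score* and *clock* are

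$$Y_e=m_e^{1/q}\sqrt d\,|G_e(0)|,\qquad T_e=\frac{d^{q/2}}{\kappa qY_e^{q}}.$$

To construct the *greedy matching* $\mathcal M$, go through the attractive edges in decreasing order of score. Keep an edge if it is disjoint from all edges kept so far. Let $X$ be the number of teachers covered by $\mathcal M$.

**Theorem 3.1 (Greedy matching).** *For either parity and any signs, the following hold with high probability throughout the plateau.*

1. *Every pair in $\mathcal M$ cancels within $d^{-1+\varepsilon}$.*
2. *Every other overlap between distinct neurons has magnitude at most $d^{-1/2+\varepsilon}$.*
3. *The loss is within $d^{-1}$ of $\ell/2$, where $\ell$ is the number of unmatched neurons.*

*Proof Sketch.* Each matched pair collapses in a short window around its clock. Competing overlaps are still small at that time, and the collapse enlarges them by at most a constant factor. Afterwards the pair has total charge zero. Its action on other neurons and the motion of its center both vanish to leading order. See appendix A. □

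Thus exactly $X$ teachers are learned, and the others remain almost orthogonal to every student.

Annihilation already occurs in the toy model $n=k=2$. For odd $\sigma$, its probability tends to $\int_0^\infty\Phi(2^{1/q}z)^4\,d\Phi(z)$, where $\Phi$ is the standard normal distribution function. This is about $0.31$ for $H_3$.

### 3.2 The number of teachers learned

**Theorem 3.2 (Annihilation law).** *Let $\sigma$ be odd, let $k\to\infty$, and put $\beta=1/\gamma$. If $K/n\to r\in[0,\infty)$, then in probability*

$$\frac XK\longrightarrow\Lambda(r)=\int_0^\infty\frac{\beta\tau^{\beta-1}e^{-\tau^\beta}}{r+\int_0^\tau e^{-s^\beta}ds}\,d\tau\in(0,\infty).$$

*If $K/n\to\infty$, then $X/n\to1$ in probability. In both cases all students are matched with high probability, and throughout the plateau*

$$L^{n,k}(W(t))=\frac{k-X}2+O(d^{-1})=(1-o(1))\frac k2 .$$

*Proof Sketch.* Student-student edges have a heavier score tail, so annihilation begins before learning. It reduces any larger initial population to order $K$ before teacher edges become competitive. In a suitable time variable $\tau$, the number of free students divided by $K$ follows $s'=-s^2-\beta\tau^{\beta-1}s$. The two terms describe annihilation and learning. Integrating the second gives $\Lambda$. See appendix B. □

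The zero function has loss $k/2$. Since the loss is nonincreasing, improving on this value by any fixed fraction takes time at least $d^{\rho-2-\varepsilon}$.

The limit $\Lambda(0)$ is the same for all $n\gg K$. For example, students of widths $k$, $k\log k$ and $k^{100}$ learn asymptotically the same number of teachers. In the under-parameterized regime, almost every student learns a teacher when $n\ll K$, and almost none does when $n\gg K$.

### 3.3 Leaving the plateau

The exponent $\rho-2$ in the length of the plateau is sharp.

**Theorem 3.3 (Exit time).** *Let $\sigma$ be odd, let $k\to\infty$, and suppose $K/n$ is bounded. With high probability, by time $d^{\rho-2+\varepsilon}$ some unmatched teacher has reached an overlap of magnitude $d^{-\varepsilon}$ with a student, and the loss is at most $(k-X)/2-d^{-\varepsilon}$.*

*Proof Sketch.* Let $\zeta$ be the overlap of an annihilated pair with an unmatched teacher. The teacher separates the two students by a distance of order $\zeta^{\rho-1}$. The forces on them then fail to cancel, which gives $\dot\zeta\asymp\zeta^{2\rho-3}$. The pair therefore moves like a single neuron with information exponent $2\rho-2$. See appendix C. □

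### 3.4 Squared versus correlation loss

The correlation loss omits the student-student terms from (1). Each student then follows our flow with $n=1$.

The proof of Theorem 3.1 is deterministic on the event of Lemma A.1, so it applies to all of these single-student flows at once. For odd $\sigma$, each student independently has an attractive edge with probability $1-2^{-k}$, and then selects a uniformly random teacher. If $n\ge2k\log k$ and $k\to\infty$, a union bound shows that all teachers are learned by time $d^{\rho/2-1+\varepsilon}$ with high probability.

From the same initialization, the squared loss learns a vanishing fraction of the teachers, even after almost the square of that time.

## 4 Broader connections

### 4.1 Activation function choices

An even activation prevents annihilation when all students have the same output sign. This protection disappears with balanced signs.

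**Theorem 4.1 (Even activations).** *Let $\sigma$ be even.*

1. *If all student and teacher signs are positive, then $X=\min(n,k)$ almost surely.*
2. *If exactly half of the student signs are positive and $k\to\infty$, then $X/K$ is bounded in probability, for any teacher signs. With high probability the loss is at least $(1-o(1))k/2$ up to time $d^{\rho-2-\varepsilon}$.*

*Proof Sketch.* In the first case only student-teacher edges are attractive. In the second case students of opposite signs annihilate, and the first moment bound from Theorem 3.2 adapts. See appendix B. □

The first case is the behavior one expects from the greedy selection results in section 1.1, and we include it for comparison. For $H_4$, the theorem says that $k$ positive students learn all $k$ positive teachers. Adding $k$ negative students reduces that number to at most $k^{1/2+o(1)}$.

## 5 Discussion and future directions

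In this model, interactions between students change both the number of features learned and the power of $d$ in the training time. The information exponent alone predicts neither change.

Our results concern population gradient flow, $\rho\ge3$, and fixed output weights of equal magnitude. Equal magnitudes are what make a pair neutral, and we make no claim about trained output weights. We have not optimized $c$.

We also do not determine the limit as $t\to\infty$. After the plateau, a pair could separate and learn two teachers. It could instead remain bound to one teacher, in a configuration resembling Ottlik's tight-balance critical points. Deciding between these outcomes is open, as is the sample complexity of online SGD in this model.

## References

G. Ben Arous, R. Gheissari, and A. Jagannath. Online stochastic gradient descent on non-convex losses from high-dimensional inference. *JMLR*, 22, 2021.

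G. Ben Arous, C. Gerbelot, and V. Piccolo. Stochastic gradient descent in high dimensions for multi-spiked tensor PCA. arXiv:2410.18162, 2024.

R. W. R. Darling and J. R. Norris. Differential equation approximations for Markov chains. *Probability Surveys*, 5, 2008.

R. Ge, Y. Ren, X. Wang, and M. Zhou. Understanding deflation process in over-parametrized tensor decomposition. *NeurIPS*, 2021.

J. F. C. Kingman. The coalescent. *Stochastic Processes and their Applications*, 13, 1982.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

B. Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript.

R. Panigrahy, A. Rahimi, S. Sachdeva, and Q. Zhang. Convergence results for neural networks via electrodynamics. *ITCS*, 2018.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

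D. Saad and S. A. Solla. On-line learning in soft committee machines. *Physical Review E*, 52, 1995.

B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. *AISTATS*, 2025. arXiv:2411.08798.

D. Yarotsky, E. Golikov, and Y. Gusev. Vanishing initialization turns diagonal tensor gradient flow into greedy matching. arXiv:2611.29484, 2026.

M. Zhou, W. Xu, S. S. Du, and M. Fazel. Learning orthogonal multi-index models beyond small initialization: Incremental learning, competitive dynamics and symmetry. arXiv:2609.10879, 2026.

## A Greedy matching proofs

Put $N=\lceil d^c\rceil\ge n+k$. The positive constants $C$ and $c_0$ depend only on $\sigma$ and may change between lines. We write $O^*(x)$ for a quantity of magnitude at most $N^Cx$, where $C$ does not depend on $c$.

We choose $c$ last, so that each of the finitely many factors $N^C$ below is at most $d^{\varepsilon/2}$, and we take $d$ large. Derivatives of norms and maxima are understood almost everywhere.

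### A.1 Initialization

**Lemma A.1.** *There are independent standard Gaussians $Z_e$, one for each edge, such that with high probability $\sqrt d\,G_e(0)=Z_e+O^*(d^{-1/2})$ and*

$$N^{-3}\le Y_e\le N,\qquad |Y_e-Y_{e'}|\ge N^{-5}\quad(e\ne e').\tag{2}$$

*On this event, replacing $\sqrt d\,G_e(0)$ by $Z_e$ changes neither the signs nor the greedy matching.*

*Proof.* List the teachers first, and let $o_1,o_2,\dots$ be the Gram–Schmidt basis of $u_1,u_2,\dots$. Write each student as $u_b=\xi_b/\|\xi_b\|$ with $\xi_b\sim\mathcal N(0,I_d)$. For $a<b$, put $Z_{ab}=\xi_b^\top o_a$. Conditioning successively on the earlier neurons shows that these are independent standard Gaussians.

With high probability, all $|Z_{ab}|\le\sqrt N$ and all $|\|\xi_b\|^2-d|\le N\sqrt d$. Then $u_b^\top o_a=Z_{ab}/\sqrt d+O^*(d^{-1})$ and $u_a^\top o_a=1-O^*(d^{-1})$. Expanding $G_{ab}$ in this basis gives the approximation.

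The Gaussian scores $m_e^{1/q}|Z_e|$ are independent and have bounded densities. There are at most $N^2$ of them. With probability $1-O(1/N)$, they all exceed $2N^{-3}$ and are separated by $2N^{-5}$. The remaining claims follow. □

The rest of this appendix is deterministic and assumes (2). Set

$$\mu_0=N^8d^{-1/2},\qquad \mu=N^{21}d^{-1/2},\qquad T_*=N^{4q}d^{q/2}.$$

By the mean value theorem, distinct clocks differ by at least $\kappa^{-1}N^{-q-6}d^{q/2}$. Thus

$$c_0N\mu_0^{-q}\le T_e\le T_*/2,\qquad |T_e-T_{e'}|\ge c_0N\mu_0^{-q}.\tag{3}$$

### A.2 A single edge

**Lemma A.2.** *Suppose that on $[0,t]$, with $t\le T_*$, the edge $e=\{a,b\}$ satisfies*

$$\dot G_e=-\kappa m_e\chi_a\chi_bG_e^{q+1}+O^*(d^{-\rho/2}).\tag{4}$$

*Then $G_e$ keeps its sign, $|G_e|\ge c_0N^{-4}d^{-1/2}$, and*

$$|G_e(t)|^{-q}=\kappa qm_e(T_e\mp t)+O^*(d^{(q-1)/2}),$$

*with the minus sign for attractive edges and the plus sign for repulsive edges.*

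*Proof.* As long as $|G_e|^{-q}\le5\kappa qT_*$, equation (4) gives $\frac d{dt}|G_e|^{-q}=\mp\kappa qm_e+O^*(d^{-1/2})$. Integration gives the formula. The formula in turn gives $|G_e|^{-q}\le4\kappa qT_*$, so the condition persists. □

### A.3 Proof of Theorem 3.1

A *cluster* is a pair in $\mathcal M$ or a single unmatched neuron. A *cross overlap* is an overlap between neurons in different clusters. We work up to time $d^{q-\varepsilon}$, stopping earlier if a cross overlap reaches magnitude $\mu$. We will bound all cross overlaps by $11\mu_0<\mu$, which shows that early stopping does not occur.

Replacing $(u_a,\chi_a)$ by $(-u_a,(-1)^\rho\chi_a)$ preserves the loss, equation (1) and the matching. We can therefore assume that every pair $A=\{a,a'\}$ has positive initial overlap and opposite charges. Define

$$x_A=G_{aa'},\qquad h_A=u_a-u_{a'},\qquad \lambda_A=f(x_A)(1-x_A).$$

The *center* $\bar u_A$ is the teacher in $A$ if there is one, and $(u_a+u_{a'})/2$ otherwise.

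With $P_A(u)=-\sum_{l\notin A}\chi_lF(u,u_l)$, the flow reads

$$\dot u_a=m_a\big[F(u_a,u_{a'})+\chi_aP_A(u_a)\big].$$

The first term is absent for an unmatched neuron. Since $\|h_A\|^2=2(1-x_A)$, whenever $x_A\ge1/2$ we have

$$\frac d{dt}\|h_A\|\le-c_0\|h_A\|+2\max_{a\in A}m_a\|P_A(u_a)\|.\tag{5}$$

For a pair of students,

$$\dot{\bar u}_A=\lambda_A\bar u_A+\frac{\chi_a}2\big(P_A(u_a)-P_A(u_{a'})\big),\qquad |\lambda_A|\le C\|h_A\|^2.\tag{6}$$

For $u,v$ in the unit ball with $|u^\top v|\le\theta\le1/2$, the map $F$ and its first two derivatives satisfy

$$\|F\|\le C\theta^{q+1},\qquad\|\nabla F\|\le C\theta^{q},\qquad\|\nabla^2F\|\le C\tag{7}$$

in operator norm. By bilinearity, a bound on cross overlaps also holds along the segments that join members of pairs. So (7) controls differences along those segments.

**Step 1: every matched pair collapses near its clock.** Each neuron outside $A$ contributes $O(\mu^\rho)$ to $\dot x_A$. Hence

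$$\dot x_A=m_Af(x_A)(1-x_A^2)+O^*(d^{-\rho/2}).\tag{8}$$

This has the form (4) while $|x_A|\le\mu$. By Lemma A.2, $x_A$ stays positive and first reaches $\mu$ at time $T_A+O(\mu^{-q})$.

For $x_A\in[\mu,1/2]$, equation (8) gives $\dot x_A\ge\frac\kappa2x_A^{q+1}$. So $x_A$ reaches $1/2$ after a further time $O(\mu^{-q})$ and never returns below it. We then apply (5) for a time $O(\log d)$, which is also $O(\mu^{-q})$.

Consequently there are times $t_A^\pm=T_A\pm C\mu^{-q}$ such that

$$0<x_A\le\mu\quad\text{for }t\le t_A^-,\qquad \|h_A\|=O^*(d^{-(q+1)/2})\quad\text{for }t\ge t_A^+.\tag{9}$$

By (3), the windows $[t_A^-,t_A^+]$ are disjoint and lie in $[0,T_*]$. Dividing (8) by $1+x_A$ and integrating gives

$$\lambda_A\ge0,\qquad\int_0^t\lambda_A\le\log2+O^*(d^{-1})\le1\qquad(t\le T_*).\tag{10}$$

After $t_A^+$, equations (6), (7) and (9) give, for every $l\notin A$,

$$\|\dot{\bar u}_A\|=O^*(d^{-q-1/2}),\qquad\|F(u_l,u_a)-F(u_l,u_{a'})\|=O^*(d^{-q-1/2}).\tag{11}$$

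The second quantity is the total force of $A$ on neuron $l$. Note that $q+\frac12\ge\rho/2$.

**Step 2: cross overlaps up to time $T_*$.** Fix two clusters $A$ and $B$. Give unmatched neurons the clock $\infty$, and label the clusters so that $T_B\le T_A$. Let $a\in A$ and $b\in B$. Overlaps between teachers are always zero, so we need only consider edges.

*(a) Before the window of $B$.* Every overlap of $a$ or $b$ with another neuron has magnitude at most $\mu$. Thus $e=\{a,b\}$ satisfies (4).

If $e$ is attractive, the greedy procedure rejected it because of $A$ or $B$, so $T_e>T_B$. Lemma A.2 and (3) then give $|G_e|\le\mu_0$. They give the same bound if $e$ is repulsive.

If both clusters are unmatched neurons, then $e$ must be repulsive, and this argument covers all of $[0,T_*]$. In (b) and (c), $B$ is a pair.

*(b) During the window of $B$.* If $A$ is a pair, we still have $x_A\le\mu$. Fix $a$ and let $M=\max_{b\in B}|G_{ab}|$. From (1),

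$$\dot G_{ab}=m_bf(x_B)(G_{ab'}-x_BG_{ab})+O(M^{q+1})+O^*(d^{-\rho/2}).\tag{12}$$

Evaluating at an index that attains the maximum gives

$$\dot M\le\lambda_BM+CM^{q+1}+O^*(d^{-\rho/2}).$$

While $M\le4\mu_0$, the integral of the last two terms over the window is at most

$$C\mu_0^{q+1}\mu^{-q}+O^*(d^{-1})\le CN^{-5}d^{-1/2}.\tag{13}$$

Grönwall's inequality and (10) now give $M\le3\mu_0$ throughout the window.

*(c) After the window of $B$.* Put $z_a=u_a^\top\bar u_B$. Each neuron outside $A\cup B$ contributes $O(\mu^\rho)$ to $\dot u_a^\top\bar u_B$. Together with (11), this gives

$$\dot z_a=m_af(x_A)(z_{a'}-x_Az_a)+O^*(d^{-\rho/2}),$$

where the first term is absent if $a$ is unmatched. The same argument for the maximum, now using (10) for $A$, gives $\max_{a\in A}|z_a|\le9\mu_0$ up to time $T_*$. Finally, $|G_{ab}-z_a|\le\|h_B\|=O^*(d^{-1})$.

All cross overlaps are therefore at most $10\mu_0$ in magnitude on $[0,T_*]$.

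**Step 3: cross overlaps from $T_*$ to $d^{q-\varepsilon}$.** By (11), each center moves a total distance of at most $d^{-1/2}$. With (9), this bounds the overlaps between two pairs by $11\mu_0$.

Next consider edges between unmatched neurons. Let $y_+$ be the largest $|G_{ab}|$ among those that currently have $\chi_a\chi_bG_{ab}^\rho<0$. Let $y_-$ be the largest among the others. An empty maximum is zero. Both functions are Lipschitz in time, and step 2(a) gives $y_+(T_*)=0$ and $y_-(T_*)\le\mu_0$.

A pair $A=\{l,l'\}$ contributes to $\dot u_a^\top u_b$ the difference between the values of $f(G_{al})(G_{lb}-G_{al}G_{ab})$ at $l$ and at $l'$. This difference is $O(\mu^{q+1}\|h_A\|)=O^*(d^{-q-1})$. Thus, for an edge $e=\{a,b\}$ between unmatched neurons,

$$\dot G_e=-m_e\chi_a\chi_bf(G_e)(1-G_e^2)+O\big(N\mu(y_++y_-)^{q+1}\big)+O^*(d^{-q-1}).$$

While $y_+\le N^2\mu^2$, we have $y_+^{q+1}=O^*(d^{-q-1})$, and so

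$$\dot y_-\le-c_0y_-^{q+1}+O^*(d^{-q-1}),\qquad \dot y_+\le CN\mu\,y_-^{q+1}+O^*(d^{-q-1}).$$

The first inequality gives $y_-\le2\mu_0$ and $\int y_-^{q+1}\le C\mu_0$. The second then gives $y_+\le CN\mu\mu_0+d^{-1}<N^2\mu^2$. So the condition on $y_+$ persists, and these overlaps are at most $2\mu_0$.

Finally, for an unmatched neuron $a$ and a pair $B$, equation (11) gives

$$\Big|\frac d{dt}u_a^\top\bar u_B\Big|\le CN\mu(y_++y_-)^{q+1}+O^*(d^{-q-1/2}).$$

The integral of the right side is at most $d^{-1/2}$. This completes the bound $11\mu_0$ on all cross overlaps.

Since $T_*\le d^{q/2+\varepsilon}$, claims 1 and 2 follow from (9) and this bound. The loss differs from $\ell/2$ by at most $CN\max_A\|h_A\|^2+CN^2\mu^\rho=O^*(d^{-3/2})$, which proves claim 3. □

## B Counting proofs

By Lemma A.1, we may compute the matching from the independent Gaussians $Z_e$. Expectations in this appendix refer to that model. We use the standard martingale method for fluid limits [Darling and Norris (2008)]. The independence of $n$ in (15) is the same effect as "coming down from infinity" in the coalescent of Kingman (1982).

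### B.1 Proof of Theorem 3.2

**A Markov chain.** Lower a level $y$ from $\infty$ to $0$. An attractive edge *rings* when $y$ passes its score, and it is added to the matching if both ends are free.

For odd $\sigma$, a student-teacher edge has not yet rung with probability $\Phi(y)$. For a student-student edge this probability is $\Phi(\sqrt\gamma\,y)$. Put

$$\tau=-K\log\Phi(\sqrt\gamma\,y),\qquad \nu=-k\log\Phi(y),$$

and regard $\nu$ as a function of the new time $\tau\in[0,K\log2]$.

The Gaussian tail asymptotics $1-\Phi(y)\sim e^{-y^2/2}/(\sqrt{2\pi}\,y)$ have two consequences. First, $\nu=1$ at $\tau=1+o(1)$, by the definition of $K$. Second, $d\log\nu/d\log\tau\to\beta$ as $y\to\infty$. Bounded $\tau$ forces $y\to\infty$ as $k\to\infty$. Therefore, with $\alpha=(\beta-1)/2>0$,

$$\nu'(\tau)\to\beta\tau^{\beta-1}\ \text{uniformly on bounded intervals},\qquad \nu'(\tau)\le C\tau^{\alpha}\ \text{on }[0,1].\tag{14}$$

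Let $S(\tau)$ be the number of free students and $X(\tau)$ the number of matched teachers. No edge between two free neurons has rung. Given the past, such edges are independent and conditioned only on not having rung. Hence $(S,X)$ is a Markov chain with transitions

$$(S,X)\to(S-2,X)\ \text{ at rate }\frac{S(S-1)}{2K},$$

$$(S,X)\to(S-1,X+1)\ \text{ at rate }S\Big(1-\frac Xk\Big)\nu'.$$

Below, $X$ without an argument in a final bound denotes its terminal value.

**Bounds independent of $n$.** Jensen's inequality gives $(\mathbb ES)'\le-(\mathbb ES-1)_+^2/K$. Also $(\mathbb EX)'\le\nu'\,\mathbb ES$. Using (14), for $0<\delta\le1$ we obtain

$$\mathbb ES(\tau)\le1+\frac K\tau,\qquad \mathbb EX(\delta)\le CK\delta^\alpha,\qquad \mathbb EX\le\mathbb EX(1)+\mathbb ES(1)\le CK.\tag{15}$$

In particular, $X\le\sqrt{kK}=o(k)$ with high probability.

The expectation of $S(\tau)\mathbb 1_{X(\tau)\le k/2}$ decays at relative rate at least $\nu'/2$. At the final time $\nu=k\log2$, so this expectation is at most $(1+K)e^{-(k\log2-\nu(1))/2}$, which tends to zero. Thus all students are matched with high probability.

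**The case $K/n\to r<\infty$.** Put $J=K/S$ and

$$j(\tau)=e^{\tau^\beta}\Big(r+\int_0^\tau e^{-s^\beta}ds\Big).$$

This function solves $j'=1+\beta\tau^{\beta-1}j$ with $j(0)=r$.

Fix $R>1$, and stop the chain if $J(\tau)>j(R)+1$ or $X(\tau)>\sqrt{kK}$. Before stopping, $S\ge K/(j(R)+1)\to\infty$. On $[0,R]$ the drift of $J$ is therefore

$$\frac{S-1}{S-2}+\Big(1-\frac{X(\tau)}k\Big)\frac S{S-1}\,\nu'J=1+\beta\tau^{\beta-1}J+o(1).$$

The jumps of $J$ are positive and of size $O(1/K)$, with a constant depending on $r$ and $R$. Since the drift is bounded, the martingale part has predictable quadratic variation $O(1/K)$. Doob's and Grönwall's inequalities give $\sup_{[0,R]}|J-j|\to0$ in probability up to the stopping time. Together with (15), this shows that stopping before $R$ has vanishing probability.

On $[\delta,R]$, it follows that $S/K\to1/j$ uniformly in probability. The martingale part of $X(\tau)/K$ has variance at most $\mathbb EX/K^2=O(1/K)$. Hence

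$$\frac{X(R)-X(\delta)}K\longrightarrow\int_\delta^R\frac{\beta\tau^{\beta-1}}{j(\tau)}\,d\tau .$$

By (15), the remaining contribution to $X/K$ has expectation at most $C\delta^\alpha+1/R+1/K$. Letting $\delta\to0$ and $R\to\infty$ proves $X/K\to\Lambda(r)$. The integral is finite even for $r=0$, because its integrand is then asymptotic to $\beta\tau^{\beta-2}$ at zero and $\beta>1$.

**The case $K/n\to\infty$.** The expected number of students annihilated by time $R$ is at most $n^2R/K=o(n)$. Since $X\le n\le k/2$, we also have $\mathbb ES(R)\le ne^{-\nu(R)/2}$. Letting $k\to\infty$ and then $R\to\infty$ gives $X/n\to1$.

The formula for the loss follows from Theorem 3.1 with $\ell=k-X$. □

### B.2 Proof of Theorem 4.1

For even $\sigma$, an edge is almost surely attractive exactly when its ends have opposite charges. In case 1, the attractive edges form the complete bipartite graph between students and teachers. Every maximal matching of that graph has size $\min(n,k)$.

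In case 2, define $\tau$ and $\nu$ with $2\Phi-1$ in place of $\Phi$. This doubles both asymptotically, and the same argument gives $\nu'\le C\tau^\alpha$ on $[0,1]$.

Let $S_\pm$ count the free students of each sign, and put $M=\min(S_+,S_-)$. The process $M$ is nonincreasing and drops by one at rate at least $M^2/K$. Thus $\mathbb EM(\tau)\le K/\tau$.

The signs are initially balanced, so $S_++S_-\le2M+X(\tau)$. Consequently

$$(\mathbb EX(\tau))'\le\nu'(\tau)\big(2K/\tau+\mathbb EX(\tau)\big).$$

Grönwall's inequality gives $\mathbb EX(1)\le CK$. Hence $\mathbb EX\le2\mathbb EX(1)+2\mathbb EM(1)\le CK$. The loss bound follows from Theorem 3.1, the inequality $\ell\ge k-X$, and monotonicity of the loss. □

## C Exit time proof

We prove Theorem 3.3, using the notation and sign convention of appendix A. By appendix B, we may assume that all students are matched and that $X=o(k)$. Define

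$$z=\max_{A,j}|\bar u_A^\top v_j|,\qquad D=\max_{A\in\mathcal M}\|h_A\|.$$

The first maximum runs over student-student pairs $A$ and unmatched teachers $j$.

**Step 1: $z(T_*)\ge c_0N^{-4}d^{-1/2}$ with high probability.** Let $B=\{b,b'\}$ be the first student-student edge to ring, at time $\tau_B$. These edges ring at total rate $n(n-1)/(2K)\to\infty$, so $\tau_B\to0$ in probability.

Condition on the student-student Gaussians. The probability that a teacher edge at $b$ or $b'$ rings before $\tau_B$ is at most $2\nu(\tau_B)$. Thus $B\in\mathcal M$ with high probability.

The number of teachers with $Z_{bb'}Z_{bj}Z_{b'j}>0$ is binomial with parameters $k$ and $1/2$. Since $X=o(k)$, one of them is unmatched with high probability. In our sign convention, $G_{bj}(0)$ and $G_{b'j}(0)$ have the same sign for this teacher.

Put $\zeta=\bar u_B^\top v_j$. Lemma A.2 gives $|\zeta(t_B^-)|\ge c_0N^{-4}d^{-1/2}$. During the window of $B$, averaging (12) gives $\dot\zeta=\lambda_B\zeta$ plus an error whose integral is bounded by (13). Since $\lambda_B\ge0$, the magnitude of $\zeta$ decreases by at most $CN^{-5}d^{-1/2}$. By (11), $\zeta$ then changes by $O^*(d^{-1})$ up to time $2T_*$. The claimed bound therefore holds on all of $[T_*,2T_*]$.

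**Step 2: the pairs stay tightly bound.** Put $\theta=N^{-4}$. Starting at $T_*$, we work for as long as $D$ and all cross overlaps are at most $\theta$ in magnitude. By appendix A, this includes $[T_*,2T_*]$.

Every student has overlap at most $z+D$ in magnitude with every unmatched teacher. By (7), each other pair exerts a force $O(\theta^qD)$ on it. Equation (5) then gives

$$\dot D\le-c_0D+CNz^{q+1}.$$

In (6), each unmatched teacher contributes $O((z+D)^qD)$. Each other pair contributes a mixed second difference of $F$, which is $O(D^2)$. Therefore

$$\|\dot{\bar u}_A\|\le CN(z^q+D)D.$$

Whenever $|\dot z|=o(z)$, the ratio $Q=D/z^{q+1}$ satisfies $\dot Q\le-c_0Q+CN$. By (11) and step 1, this applies on $[T_*,2T_*]$. Initially $Q$ is at most polynomial in $d$, so $Q\le CN$ by time $\frac32T_*$.

Conversely, $Q\le CN$ implies $|\dot z|\le CN^2z^{2q+1}=o(z)$. By continuity, from time $\frac32T_*$ onward,

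$$D\le CNz^{q+1},\qquad\|\dot{\bar u}_A\|\le CN^2z^{2q+1}.\tag{16}$$

**Step 3: the motion of the centers.** Fix a student-student pair $A=\{a,a'\}$ and an unmatched teacher $j$. Label the pair so that $a$ has charge opposite to that of the teacher. Put $\zeta=\bar u_A^\top v_j$, $\eta=h_A^\top v_j$ and $\tilde f(t)=f(t)(1-t^2)$. Equation (1) gives

$$\begin{aligned}
\dot\eta&=-f(x_A)(1+x_A)\eta+\tilde f(\zeta+\eta/2)+\tilde f(\zeta-\eta/2)+O(Nz^{q+3}+N\theta^qD),\\
\dot\zeta&=\lambda_A\zeta+\tfrac12\big[\tilde f(\zeta+\eta/2)-\tilde f(\zeta-\eta/2)\big]+O(Nz^{q+2}D+ND^2).
\end{aligned}$$

In each line, the first error comes from the other unmatched teachers, which are orthogonal to $v_j$. The second comes from the other pairs. Taylor expansion and (16) give

$$\begin{aligned}
\dot\eta&=-2f(1)\eta+2\kappa\zeta^{q+1}+O(N^2\theta z^{q+1}),\\
\dot\zeta&=\tfrac12\kappa(q+1)\zeta^q\eta+O(N^3\theta z^{2q+1}).
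\end{aligned}$$

By (16), $\frac d{dt}\zeta^{q+1}=O(N^2z^{3q+1})$. So $E=\eta-\kappa\zeta^{q+1}/f(1)$ satisfies

$$\dot E=-2f(1)E+O(N^2\theta z^{q+1}).$$

Applying the ratio argument of step 2 to $|E|$ gives $E=O(N^2\theta z^{q+1})$ from time $2T_*$ onward. Substituting this bound yields

$$\dot\zeta=\frac{\kappa^2(q+1)}{2f(1)}\,\zeta^{2q+1}+O(N^{-1}z^{2q+1}).$$

Evaluating at a pair and a teacher that attain the maximum gives $\dot z\ge c_0z^{2q+1}$.

**Step 4: exit.** By (16), $\|\dot{\bar u}_A\|\le CN^2\dot z$. Until $z$ reaches $N^{-7}$, each center therefore moves by at most $CN^{-5}$, and $D\le CN^{-13}$. All cross overlaps remain below $\theta$, so the conditions of step 2 persist.

It follows that $z$ reaches $N^{-7}\ge d^{-\varepsilon}$ by time

$$2T_*+Cz(2T_*)^{-2q}=O^*(d^q)\le d^{q+\varepsilon}.$$

At that time, one member of the maximizing pair has overlap at least $d^{-\varepsilon}$ in magnitude with an unmatched teacher. Along the way,

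$$-\frac d{dt}L^{n,k}=\sum_i\|\dot w_i\|^2\ge\dot z^2\ge c_0z^{2q+1}\dot z.$$

The loss therefore falls by at least $c_0N^{-14(q+1)}\ge2d^{-\varepsilon}$. At time $2T_*$ it was within $d^{-1}$ of $(k-X)/2$, which proves the theorem. □
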